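# A SHORT PROOF OF THE CHARACTERISATION OF CONVEX GENERALISED QUADRATIC FORMS, WITH A CORRECTION ON GENERALISED HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ndoutoume and Théra showed that a lower semicontinuous convex function on a reflexive Banach space, vanishing at the origin and subdifferentiable throughout its domain, is a generalised quadratic form exactly when its subdifferential has a linear graph. We prove this in any real normed space, without lower semicontinuity, from one elementary identity. The same identity shows that the subgradient of minimal norm is symmetric and represents the form. Their further assertion that this subgradient is always linear, and hence a generalised Hessian, is false. Among reflexive spaces with strictly convex dual, it holds precisely in Hilbert spaces and in dimension at most two.

## 1. Introduction

The generalised second derivative of a convex function, introduced on $\mathbb R^n$ by Rockafellar [9], is a quadratic form which may equal $+\infty$ outside a subspace. The theory rests on the fact that such forms can be recognised by the linearity of the graph of their subdifferential. Borwein and Noll [4] treated this question in Hilbert spaces, and Ndoutoume and Théra [6] in reflexive Banach spaces. The main result of [6] has two parts.

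**(A)** [6, Theorem 2.5] A lower semicontinuous convex function $q$ with $q(0)=0$ and $\operatorname{Dom}q=D(\partial q)$ is a generalised quadratic form if and only if $\operatorname{Graph}\partial q$ is a linear subspace.

**(B)** [6, Theorem 2.7 and Corollary 3.2] If moreover the space and its dual have strictly convex Kadec norms, then the graph is linear if and only if the minimal-norm selection $A^0$ of $\partial q$ is linear, is symmetric and represents $q$. Consequently $A^0$ is a generalised Hessian whenever $q$ is a generalised second derivative.

The proof of (A) in [6] first obtains homogeneity from Rockafellar's integration theorem [8]. It then constructs an operator by means of an algebraic complement and, following [4], establishes the representation and the symmetry by two separate limit arguments. The proof of (B) also uses the differentiability and convergence of Moreau-Yosida approximates.

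The closest later work is that of Bauschke, Wang and Yao [3, Lemmas 4.1 and 4.2, Theorems 4.3 and 4.6], which extends a theorem of Phelps and Simons [7, Theorem 5.1]. They prove that a subdifferential with linear graph is symmetric by reducing to finite dimensions through maximal monotonicity, and then using directional derivatives and the mean value theorem. The associated quadratic function is supplied by a separate result of Yao [10, Proposition 3.3].

Here both the representation and the symmetry are read off from a single exact Taylor formula (Lemma 2.1), whose proof is one telescoping sum. None of the tools just listed is needed, apart from a Hamel basis in place of the algebraic complement. The ingredients are classical. Summing subgradient inequalities along a chain is the device of [8], and the link between cyclic monotonicity and symmetry of linear operators is well known (see Asplund [2]). The saving comes from summing along an arbitrary segment of the graph, so that symmetry follows by polarisation.

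We prove (A) at full strength, under weaker hypotheses. **Statement (B) cannot be proved as printed, because it is false:** $A^0$ need not be linear, even in dimension three (Example 2.1). We prove every other assertion in (B) and determine the spaces in which linearity always holds. Only the necessity half of that determination uses a substantial outside result, namely a theorem of Kakutani.

The remaining sections are:

2. Convex generalised quadratic forms;
3. Generalised second derivatives of convex functions.

Throughout, $X$ is a real normed space with dual $X^*$. For a proper function $q\colon X\to\mathbb R\cup\{+\infty\}$ we write $\operatorname{Dom}q$ for the set where $q$ is finite, and

$$\partial q(x):=\{x^*\in X^*\mid q(x+h)\geqslant q(x)+\langle x^*,h\rangle\ \text{ for all }h\in X\}.$$

The set $\operatorname{Graph}\partial q$ consists of the pairs $(x,x^*)$ with $x^*\in\partial q(x)$. Its projection on $X$ is $D(\partial q)\subseteq\operatorname{Dom}q$. The annihilator in $X^*$ of a subspace $D$ is denoted by $D^\perp$.

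## 2. Convex generalised quadratic forms

We use the definition of [6].

**Definition 2.1.** A map $T\colon\operatorname{Dom}q\to X^*$ is *symmetric* if $\langle T(x),h\rangle=\langle T(h),x\rangle$ for all $x,h\in\operatorname{Dom}q$. It *represents* $q$ if $q(h)=\frac12\langle T(h),h\rangle$ for all $h\in\operatorname{Dom}q$. The function $q$ is a *generalised quadratic form* if $\operatorname{Dom}q$ is a linear subspace and some linear symmetric map represents $q$. No continuity is required of this map.

**Lemma 2.1.** *Let $q\colon X\to\mathbb R\cup\{+\infty\}$ be proper, and suppose that $\operatorname{Graph}\partial q$ is a linear subspace. Then, for all $(x,x^*),(h,h^*)\in\operatorname{Graph}\partial q$,*

$$q(x+h)=q(x)+\langle x^*,h\rangle+\tfrac12\langle h^*,h\rangle. \tag{2.1}$$

**Proof:** Fix $n\geqslant1$ and put $x_k=x+\frac kn h$. By linearity, $x^*+\frac kn h^*\in\partial q(x_k)$. The subgradient inequalities at $x_k$ and $x_{k+1}$ give

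$$\tfrac1n\big\langle x^*+\tfrac kn h^*,h\big\rangle\leqslant q(x_{k+1})-q(x_k)\leqslant\tfrac1n\big\langle x^*+\tfrac{k+1}n h^*,h\big\rangle .$$

Summing over $k=0,\dots,n-1$, we get

$$\tfrac{n-1}{2n}\langle h^*,h\rangle\leqslant q(x+h)-q(x)-\langle x^*,h\rangle\leqslant\tfrac{n+1}{2n}\langle h^*,h\rangle .$$

Now let $n\to\infty$. ∎

The following theorem contains (A).

**Theorem 2.2.** *For a convex function $q\colon X\to\mathbb R\cup\{+\infty\}$, the following are equivalent:*

(i) *$q(0)=0$, $\operatorname{Dom}q=D(\partial q)$, and $\operatorname{Graph}\partial q$ is a linear subspace of $X\times X^*$;*

(ii) *$q$ is a generalised quadratic form.*

*In that case every selection of $\partial q$, linear or not, is symmetric and represents $q$. Moreover, every linear symmetric map $L$ representing $q$ satisfies*

$$\partial q(x)=L(x)+(\operatorname{Dom}q)^\perp\quad\text{for all }x\in\operatorname{Dom}q. \tag{2.2}$$

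**Proof:** Put $D=\operatorname{Dom}q$.

(i) $\Rightarrow$ (ii). Take $(x,x^*)=(0,0)$ in (2.1), and substitute the result back into (2.1). For all $(x,x^*),(h,h^*)\in\operatorname{Graph}\partial q$, this gives

$$q(h)=\tfrac12\langle h^*,h\rangle,\qquad \langle x^*,h\rangle=q(x+h)-q(x)-q(h).$$

The last expression is symmetric in $x$ and $h$. Hence every selection of $\partial q$ is symmetric and represents $q$. The set $D$ is a subspace, being the projection of the graph. Choose a subgradient at each vector of a Hamel basis of $D$ and extend linearly. Since the graph is a subspace, the resulting linear map is a selection of $\partial q$.

(ii) $\Rightarrow$ (i). Let $L$ be linear and symmetric, and let it represent $q$. Then $q$ is convex, even and zero at the origin, so $q\geqslant0$. For $x,h\in D$ we have $q(x+h)=q(x)+\langle L(x),h\rangle+q(h)$. Thus $x^*\in\partial q(x)$ means that

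$$t\langle x^*-L(x),h\rangle\leqslant t^2q(h)\quad\text{for all }h\in D,\ t\in\mathbb R .$$

As $q(h)\geqslant0$, this holds if and only if $x^*-L(x)\in D^\perp$. This proves (2.2), and (i) follows. ∎

We turn to (B). For the rest of this section, **$X$ is reflexive and $X^*$ is strictly convex**. These assumptions hold in the setting of (B). They ensure that each nonempty set $\partial q(h)$, being closed and convex, has a unique element $A^0(h)$ of minimal norm.

**Theorem 2.3.** *Let $q$ be convex, with $q(0)=0$ and $\operatorname{Dom}q=D(\partial q)$.*

(i) *If $A^0$ is linear, is symmetric and represents $q$, then $\operatorname{Graph}\partial q$ is a linear subspace.*

(ii) *If $\operatorname{Graph}\partial q$ is a linear subspace, then $A^0$ is symmetric and represents $q$.*

(iii) *If $\operatorname{Graph}\partial q$ is a linear subspace and the closure of $\operatorname{Dom}q$ is the range of a linear projection $P$ on $X$ with $\|P\|\leqslant1$, then $A^0$ is linear.*

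**Proof:** Assertions (i) and (ii) are contained in Theorem 2.2.

For (iii), put $D=\operatorname{Dom}q$ and take $L$ as in (2.2). The adjoint $P^*$ vanishes on $D^\perp$, and $P^*y^*-y^*\in D^\perp$ for every $y^*\in X^*$. By (2.2), $P^*L(h)$ therefore belongs to $\partial q(h)$, and it equals $P^*h^*$ for every $h^*\in\partial q(h)$. Since $\|P^*h^*\|\leqslant\|h^*\|$, we obtain $A^0=P^*L$. ∎

Without the projection in (iii), linearity can fail.

**Example 2.1.** Let $X$ be $\mathbb R^3$ with the $\ell^p$ norm, where $1<p<\infty$ and $p\neq2$. Then $X^*$ carries the $\ell^r$ norm, where $1/p+1/r=1$. Both norms are uniformly convex, so the hypotheses of (B) on the space hold. Define

$$q(h)=\begin{cases}\frac12(h_1^2+h_2^2+h_3^2)&\text{if }h_1+h_2+h_3=0,\\ +\infty&\text{otherwise.}\end{cases}$$

This is a lower semicontinuous convex generalised quadratic form. By (2.2), $\partial q(h)=h+\mathbb R(1,1,1)$ on its domain. The function $s\mapsto\sum_i|h_i+s|^r$ is strictly convex and differentiable, so

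$$A^0(h)=h\iff\sum_i\operatorname{sgn}(h_i)\,|h_i|^{r-1}=0 .$$

The sum vanishes for $u=(1,-1,0)$ and for $v=(1,0,-1)$. For $u+v=(2,-1,-1)$ it equals $2^{r-1}-2\neq0$. Hence $A^0(u+v)\neq A^0(u)+A^0(v)$.

**Remark 2.1.** The proof of [6, Theorem 2.7] treats the metric projection onto the subspace $\partial q(0)$ as a linear map. Such projections are in general nonlinear outside Hilbert spaces, and Example 2.1 is an instance of this familiar fact.

To find the exact range of validity of (B), we use **Kakutani's theorem** [5] (see also [1]): *if a real normed space has dimension at least three, and each of its two-dimensional subspaces is the range of a linear projection of norm one, then its norm comes from an inner product.*

**Theorem 2.4.** *For a reflexive space $X$ with strictly convex dual, the following are equivalent:*

(i) *$A^0$ is linear for every lower semicontinuous convex generalised quadratic form on $X$;*

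(ii) *the norm of $X$ comes from an inner product, or $\dim X\leqslant2$.*

**Proof:** (ii) $\Rightarrow$ (i). Every closed subspace is the range of a projection of norm at most one. In a Hilbert space, take the orthogonal projection. If $\dim X\leqslant2$, the only nontrivial subspaces are lines, and the Hahn-Banach theorem provides the projection. Theorem 2.3(iii) now applies.

(i) $\Rightarrow$ (ii). Suppose that $\dim X\geqslant3$. Let $D$ be a two-dimensional subspace and let $b$ be any inner product on $D$. Put $q(h)=\frac12b(h,h)$ on $D$ and $q=+\infty$ elsewhere. Then $q$ is convex and lower semicontinuous. It is a generalised quadratic form: extend $b(e,\cdot)$ continuously to $X$ for each of two basis vectors $e$ of $D$, and define $L$ by linearity.

By (2.2), $\partial q(h)$ is the set of continuous linear extensions of $b(h,\cdot)$. The Hahn-Banach theorem therefore gives $\|A^0(h)\|=\|b(h,\cdot)\|_{D^*}$. Since $A^0$ is linear, we can define a linear map $P\colon X\to D$ by

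$$b(h,Px)=\langle A^0(h),x\rangle\quad\text{for all }h\in D .$$

Then $P$ is the identity on $D$, and $|b(h,Px)|\leqslant\|b(h,\cdot)\|_{D^*}\|x\|$. Every element of $D^*$ has the form $b(h,\cdot)$, so $\|Px\|\leqslant\|x\|$. Kakutani's theorem completes the proof. ∎

## 3. Generalised second derivatives of convex functions

Let $X$ be reflexive, let $f\colon X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, proper and convex, and let $x^*\in\partial f(x)$. For $t>0$ put

$$\Delta_t(h):=t^{-2}\{f(x+th)-f(x)-t\langle x^*,h\rangle\}.$$

These functions *Mosco converge* to $q$ if, for every sequence $t_n\downarrow0$ and every $h\in X$,

- $q(h)\leqslant\liminf\Delta_{t_n}(h_n)$ whenever $h_n\to h$ weakly, and
- $\limsup\Delta_{t_n}(h_n)\leqslant q(h)$ for some sequence $h_n\to h$ in norm.

**Definition 3.1.** If the functions $\Delta_t$ Mosco converge to a convex generalised quadratic form, this form is denoted by $f''_{x,x^*}$ and is called the *generalised second derivative* of $f$ at $x$ relative to $x^*$. A *generalised Hessian* is a linear symmetric map representing $f''_{x,x^*}$.

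The next statement is the corrected form of [6, Corollary 3.2].

**Corollary 3.1.** *Let $X$ be reflexive.*

(i) *If $f''_{x,x^*}$ exists, then the generalised Hessians are exactly the linear selections of $\partial f''_{x,x^*}$.*

(ii) *If $f''_{x,x^*}$ exists and $X^*$ is strictly convex, then the minimal-norm selection $A^0$ of $\partial f''_{x,x^*}$ is symmetric and represents $f''_{x,x^*}$. It is a generalised Hessian whenever the closure of $\operatorname{Dom}f''_{x,x^*}$ is the range of a linear projection of norm at most one.*

(iii) *Suppose that $X^*$ is strictly convex. Then $A^0$ is a generalised Hessian for all $f,x,x^*$ for which $f''_{x,x^*}$ exists if and only if $X$ is a Hilbert space or $\dim X\leqslant2$.*

**Proof:** Assertions (i) and (ii) follow from Theorems 2.2 and 2.3 with $q=f''_{x,x^*}$. The "if" part of (iii) follows from (ii) and the projections given in the proof of Theorem 2.4.

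Conversely, let $q$ be a lower semicontinuous convex generalised quadratic form, and take $f=q$ and $(x,x^*)=(0,0)$. Then $\Delta_t=q$ for every $t$, and $q$ is weakly lower semicontinuous, so $f''_{0,0}=q$. Thus $A^0$ is linear for every such $q$, and Theorem 2.4 applies. ∎

In particular, the function of Example 2.1 is also a counterexample to [6, Corollary 3.2].

**Comment 3.1.** The condition $\operatorname{Dom}q=D(\partial q)$ cannot be removed from Theorem 2.2(i). On $\ell^2$, let $q(x)=\frac12\sum_n nx_n^2$. Its subdifferential is the linear operator $x\mapsto(nx_n)_n$, defined where this sequence lies in $\ell^2$. The point $(n^{-3/2})_n$ belongs to $\operatorname{Dom}q$ but not to $D(\partial q)$, so $q$ is not a generalised quadratic form.

For $f=q$ at $(0,0)$, the functions $\Delta_t$ all equal $q$, and the sets $t^{-1}\operatorname{Graph}\partial f$ all equal the same closed subspace. So, with Definition 2.1, convergence of these sets to a subspace does not by itself yield a generalised second derivative. The "if" part of [6, Theorem 3.1] therefore also needs a domain condition on the limit.
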